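# Resource Allocation with Few Local Optima per Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the aggregation, or (max,+) convolution, of objective functions defined on integer intervals. Andersson and Ygge bounded its cost by the number of convex and concave segments, but noted that one aggregation can make this number arbitrarily large. We count instead the local maxima of $f(x)-\lambda x$. If one of two functions has at most $m$ of them at every price $\lambda$, and the other is arbitrary, the two can be aggregated deterministically in $O(mn)$ arithmetic operations, where $n$ is their total length. The new measure is at most twice the number of segments, can be constant for functions with $\Theta(n)$ segments, and is submultiplicative under aggregation. It also yields a dichotomy for hereditary conditions on the order of the marginal values of one function. Either the condition bounds $m$, and aggregation takes linear time, or a near-linear algorithm for it would solve the unrestricted problem in $n^{3/2+o(1)}$ time.

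## 1 Introduction

### 1.1 The Problem

Let $f$ and $g$ be real functions on the integer intervals $[0,I_1-1]$ and $[0,I_2-1]$. To *aggregate* them is to compute

$$(f\oplus g)(r)=\max_{x+y=r} f(x)+g(y)$$

and an optimal allocation $(x,y)$ for every total $r$. We call the numbers $\Delta f(x)=f(x+1)-f(x)$ the *marginals* of $f$.

Andersson and Ygge [2001] solve this problem in $O(I_1s_2+I_2s_1)$ time when the functions consist of $s_1$ and $s_2$ convex or concave segments. They make two further observations. First, the allocations their algorithm examines depend only on the relative order of the marginals. Second, two functions with two segments each can have an aggregate with arbitrarily many segments, so the guarantee is lost when results are aggregated again.

Having few segments is just one condition on the order of the marginals. We ask which such conditions make aggregation fast, and whether the answer survives aggregation.

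### 1.2 Main results

Put $\Delta f(-1)=+\infty$ and $\Delta f(I_1-1)=-\infty$, and likewise for other functions.

**Definition 1.** *A point $x$ is a local optimum of $f$ at price $\lambda\in\mathbb R$ if $\Delta f(x-1)\ge\lambda>\Delta f(x)$. Let $D_\lambda(f)$ be the set of these points, and let $m(f)=\max_\lambda|D_\lambda(f)|$.*

These are the local maxima of $f(x)-\lambda x$, with ties resolved to the right. We have $m(f)=1$ exactly when $f$ is concave. At any price, a concave segment contains at most one local optimum and a convex segment at most two. Hence $s$ segments give $m(f)\le 2s$.

There is no bound in the other direction. Cut an increasing sequence into blocks at will, reverse every block, and use the result as marginals. Then $m(f)\le3$, although $f$ may have $\Theta(I_1)$ segments and lie arbitrarily far from every concave function.

Throughout, exact arithmetic operations and comparisons have unit cost.

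**Theorem 1.** *Two functions $f$ and $g$ can be aggregated deterministically in time*
$$O\big((I_1+I_2)\min\{m(f),m(g)\}\big).$$
*The values $m(f)$ and $m(g)$ need not be known.*

This is always within the bound of Andersson and Ygge, and it restricts only one of the functions. The measure also behaves well under repeated aggregation.

**Theorem 2.** *We have $m(f\oplus g)\le m(f)\,m(g)$. If $k\ge2$ functions have $N$ points in total and $M=\max_\lambda\prod_i|D_\lambda(f_i)|$, then $f_1\oplus\dots\oplus f_k$ can be computed in $O(MN\log k)$ time.*

An *order condition* is a set $\mathcal C$ of permutations closed under deleting entries, that is, a permutation class. A function *satisfies* $\mathcal C$ if ties among its marginals can be broken so that their relative order belongs to $\mathcal C$. An *order rule* sees only the relative order of all marginals of $f$ and $g$. It must list allocations that include an optimal one for every total.

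**Theorem 3.** *Fix an order condition $\mathcal C$, and consider functions with at most $n$ points.*

*(a) Suppose $m$ is bounded on the functions satisfying $\mathcal C$. Then such a function can be aggregated with an arbitrary function in $O(n)$ time. Some order rule lists $O(n)$ allocations whenever both functions satisfy $\mathcal C$.*

*(b) Suppose $m$ is unbounded on them. If such a function can be aggregated with an arbitrary function in time $T(n)\ge n$, then two arbitrary functions can be aggregated in time $O(\sqrt n\,T(4n))$. Every order rule lists $\Omega(n^{3/2})$ allocations for some pair of functions satisfying $\mathcal C$.*

The bound on order rules is unconditional. The running-time statement in (b) is a reduction.

### 1.3 A note on earlier work

If one function is concave, matrix searching aggregates it with any other in linear time [Aggarwal *et al.*, 1987]. A convex function leads to staircase matrices, which can be searched in $O(n\alpha(n))$ time [Klawe and Kleitman, 1990] or in linear expected time [Chan, 2021]. Here $\alpha$ is the inverse Ackermann function. The result closest to Theorem 1 is that of Eppstein [1990], who handles one function with $s$ segments in $O(ns\,\alpha(n/s))$ time. Our gain is the replacement of $s$ by $m$, which can be smaller by a factor $\Theta(n)$.

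Other fast algorithms restrict the numerical values. They cover integer functions close to concave ones [Bringmann and Cassis, 2023] and functions that factor into short ones [Zhou, 2026]. Monotone integer functions with values $O(n)$ can be aggregated in $\tilde O(n^{3/2})$ time [Chi *et al.*, 2022]. To our knowledge, no near-linear bound was known for $m(f)\le3$ and arbitrary $g$.

The general problem has recently become truly subquadratic [Alman and Vassilevska Williams, 2026], which beats Theorem 1 when $m$ is close to $n$. We know of no general algorithm with an exponent near $3/2$.

Several of our ingredients are borrowed. Counting how often a sequence crosses a level underlies the oscillation measure in adaptive sorting [Levcopoulos and Petersson, 1993]. The tree of common tangents is due to Overmars and van Leeuwen [1981], and related trees of switching points are used for Monge matrices (see [Chen, 2026]). Discarding columns after a comparison in one row is the basic step of matrix searching.

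## 2 The Aggregation Algorithm

Let $m=m(f)$, and let $n$ be the least power of two with $n\ge I_1+I_2$. We aim for $O(mn)$ time.

We first remove the boundaries. Choose $K>0$ larger than the absolute value of every finite marginal. In Sections 2–4, we extend the functions by

$$\Delta f(t)=K\ \ (t<0),\qquad \Delta f(t)=-K\ \ (t\ge I_1-1),\qquad \Delta g(t)=-K\ \ (t\ge I_2-1).$$

Consider the implicit matrix
$$a(r,y)=f(r-y)+g(y),\qquad 0\le r,y<n.$$
The *winner* of a set $Y$ of columns in row $r$ is the smallest $y\in Y$ maximizing $a(r,y)$. We write $v_Y(r)$ for this maximum. The winner of the row is the winner of all columns.

**Lemma 1.** *For $r\le I_1+I_2-2$, the winner $y$ of row $r$ gives an optimal allocation $(r-y,y)$ for the original functions.*

*Proof.* Let $x=r-y$. We need only show that $x$ and $y$ lie in the original domains. If $x<0$, column $y-1$ is better by $K-\Delta g(y-1)>0$. If $x>I_1-1$, then $y<I_2-1$, and column $y+1$ is better by $K+\Delta g(y)>0$. If $y>I_2-1$, then $x<I_1-1$, and column $y-1$ is better by $K+\Delta f(x)>0$. □

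A *node* is a dyadic interval of columns, and its *children* are its two halves.

**Definition 2.** *A box $(R,Y)$ consists of an interval $R$ of rows and a node $Y$ with $|Y|\ge2$. Let $\operatorname{lo}(R,Y)$ and $\operatorname{hi}(R,Y)$ be the minimum and maximum of $\Delta f(t)$ over*
$$\min R-\max Y\le t<\max R-\min Y.$$
*The box straddles the price $\lambda$ if $\operatorname{lo}(R,Y)<\lambda\le\operatorname{hi}(R,Y)$.*

Range minima and maxima, and hence lo and hi, can be found in constant time after linear preprocessing [Bender and Farach-Colton, 2000]. The parameter $m$ enters only through the next lemma.

**Lemma 2.** *Fix a price $\lambda$.*

*(a) Fix $Y$. Among disjoint row intervals $R$ of length at least $\rho$, at most $2m(|Y|/\rho+2)$ give a box straddling $\lambda$.*

*(b) Fix $R$. Among the nodes $Y$ of a given length $L\ge|R|$, at most $4m$ give a box straddling $\lambda$.*

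*Proof.* Call $t$ a crossing if exactly one of $\Delta f(t-1)$ and $\Delta f(t)$ is at least $\lambda$. There are no crossings unless $-K<\lambda\le K$. In that case the downward crossings are the local optima of the original $f$, and they alternate with the upward crossings, beginning and ending with a downward one. So there are fewer than $2m$ crossings.

If $(R,Y)$ straddles $\lambda$, some crossing $t$ equals $r-y$ with $r\in R$ and $y\in Y$. For (a), the interval $t+Y$ meets at most $|Y|/\rho+2$ of the row intervals. For (b), the interval $R-t$ meets at most two of the nodes. □

The algorithm runs in rounds with $L=n,n/2,\dots$. At the start of a round, the following invariant holds:

> The rows are partitioned into intervals $R$ with $L/3\le|R|\le L$. Each $R$ has a list of distinct nodes of length $L$, which together contain the winners of all rows of $R$.

```
Compute the price of every node (Lemma 3)
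Set L ← n, with one row interval, whose list holds the root node
While L ≥ 64
    Do two passes of
        For every row interval R with |R| > L/2
            Choose a pivot row p and evaluate the list at p (Lemma 7)
            Split R and its list at p (Lemma 6)
    For every row interval R and every node Y on its list
        Replace Y by the children kept for (R,Y) (Lemma 4)
    L ← L/2
Scan all entries of the remaining boxes
```
**Algorithm 1:** Aggregation of $f$ with an arbitrary function.

Cutting a box normally leaves two boxes. In the next section we show that one of the two can be discarded, with only $O(m)$ exceptions per node and per row interval.

## 3 Refining the Boxes

### 3.1 Halving a Node

**Lemma 3.** *In $O(n)$ total time we can find, for every node $Y$ with $|Y|\ge2$, a price $\lambda_Y$ such that the maximum of $g(y)-\lambda_Yy$ over $Y$ is attained in both children.*

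*Proof.* Take the slope of the edge of the upper hull of $\{(y,g(y)):y\in Y\}$ that joins the two children. Compute the hulls bottom-up as doubly linked lists. To merge two hulls, concatenate them, and delete an endpoint of the joining edge as long as one of them violates concavity. A deleted point never returns, so all merges together take $O(n)$ time. □

**Lemma 4.** *Let $(R,Y)$ be a box and $r\in R$. If $\operatorname{lo}(R,Y)\ge\lambda_Y$, the winner of $Y$ in row $r$ lies in the left child. If $\operatorname{hi}(R,Y)<\lambda_Y$, it lies in the right child.*

*Proof.* Let $y'$ and $y''$ be maximizers from Lemma 3 in the left and right child. In the first case, every $y$ in the right child satisfies

$$a(r,y')-a(r,y)=\sum_{t=r-y}^{r-y'-1}\Delta f(t)-\big(g(y)-g(y')\big)\ge(y-y')\big(\operatorname{lo}(R,Y)-\lambda_Y\big)\ge0 .$$

As $y'<y$, column $y$ is not the winner. In the second case, every $y$ in the left child satisfies

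$$a(r,y'')-a(r,y)=g(y'')-g(y)-\sum_{t=r-y''}^{r-y-1}\Delta f(t)\ge(y''-y)\big(\lambda_Y-\operatorname{hi}(R,Y)\big)>0 .\qquad\square$$

In these two cases we *keep* only the child named in the lemma. Otherwise the box straddles $\lambda_Y$. We then keep both children and say that the box *branches*.

### 3.2 Splitting a Row Interval

For disjoint nodes $Y$ and $Z$, say that $Y$ *beats* $Z$ in a row if the winner of $Y\cup Z$ lies in $Y$.

**Lemma 5.** *Suppose $\operatorname{hi}(R,Z)\le\operatorname{lo}(R,Y)$ and $p\in R$. If $Y$ beats $Z$ in row $p$, it does so in all rows $r\ge p$ of $R$. Otherwise, $Z$ beats $Y$ in all rows $r\le p$ of $R$.*

*Proof.* We have $a(r+1,y)-a(r,y)=\Delta f(r-y)$. From one row of $R$ to the next, $v_Y$ therefore changes by at least $\operatorname{lo}(R,Y)$, and $v_Z$ by at most $\operatorname{hi}(R,Z)$. So $v_Y-v_Z$ is nondecreasing on $R$. Ties go to the same node in every row. □

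**Lemma 6.** *Let $|R|\le L$, and let a list of nodes of length $L$ contain the winners of the rows of $R$. Suppose $v_Y(p)$ is known for every listed $Y$, for some $p\in R$. In time linear in the length of the list, we can form lists containing the winners of*
$$R^-=\{r\in R:r\le p\}\quad\text{and}\quad R^+=\{r\in R:r>p\},$$
*respectively. Their total length exceeds the original length by at most $18m$.*

*Proof.* Initially all listed nodes are pending. With $u$ nodes pending, do the following, where lo and hi refer to $R$.

1. By linear-time selection [Blum *et al.*, 1973], find $\lfloor u/2\rfloor$ pending nodes with the smallest lo. Call them lower and the other pending nodes upper. Let $\mu$ be the least lo of an upper node.
2. Pair each lower node $Z$ having $\operatorname{hi}(R,Z)\le\mu$ with its own upper node $Y$.
3. For each pair, if $Y$ beats $Z$ in row $p$, assign $Z$ to $R^-$ only. Otherwise assign $Y$ to $R^+$ only. The other node of the pair stays pending.
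4. If at least $u/4$ pairs were formed, repeat. Otherwise assign all pending nodes to both parts and stop.

By Lemma 5, no winner is lost. An iteration takes $O(u)$ time and $u$ decreases geometrically, so the total time is linear.

An unpaired lower node has $\operatorname{lo}\le\mu<\operatorname{hi}$. All such nodes straddle one common price, namely the least of their hi values. By Lemma 2(b) there are at most $4m$ of them. In the last iteration we thus have $\lfloor u/2\rfloor-4m<u/4$, which gives $u<16m+2\le18m$. □

### 3.3 Choosing the Pivots

Computing each $v_Y(p)$ by a scan would cost $L$ per box, which is too much by a logarithmic factor overall. We instead look for a row in which Lemma 4 does most of the work.

**Lemma 7.** *Let $L\ge64$. Consider disjoint row intervals with $L/2<|R|\le L$, whose lists hold $S$ nodes of length $L$ in total. In time*
$$O\big(S\sqrt L\log L+mn\log^2L/\sqrt L\big)$$
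*we can choose a pivot $p$ in each $R$ with $|R^-|,|R^+|\ge|R|/3$, and compute $v_Y(p)$ for every $Y$ on its list.*

*Proof.* Let $\ell$ be the power of two with $\sqrt L/2<\ell\le\sqrt L$, and put $q=\lfloor L/(6\ell)\rfloor$. Then $q\ge1$ and $q=\Theta(\sqrt L)$. The admissible pivots in $R$ form an interval of at least $\lfloor|R|/3\rfloor\ge\lfloor L/6\rfloor$ rows. Choose $q$ disjoint *trial intervals* of length $\ell$ inside it.

Let $S_R$ be the length of the list of $R$. For each trial interval $Q$ and each listed $Y$, descend from $Y$ to nodes of length $\ell$. At a node $Z$, continue into the children kept for the box $(Q,Z)$. By Lemma 4, the nodes reached from $Y$ contain the winner of $Y$ in every row of $Q$.

If the descents for $Q$ branch $b(Q)$ times, they reach $S_R+b(Q)$ nodes of length $\ell$ and take $O((S_R+b(Q))\log L)$ time. Put $B_R=\sum_Qb(Q)$. Choose $p$ in the trial interval with the least $b(Q)$, and compute all $v_Y(p)$ by scanning the nodes reached. The scan takes $O(\ell(S_R+B_R/q))$ time. Since $\ell=O(q)$, the whole cost for $R$ is

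$$O\big((S_R\sqrt L+B_R)\log L\big).$$

It remains to bound $\sum_RB_R$. The trial intervals of all the $R$ are disjoint. By Lemma 2(a) with price $\lambda_Z$, a node $Z$ with $|Z|>\ell$ branches for at most $6m|Z|/\ell$ of them. The nodes of any one length therefore contribute at most $6mn/\ell$ branchings. At most $\log_2L$ lengths occur, so $\sum_RB_R=O(mn\log L/\sqrt L)$. □

## 4 Proof of Theorem 1

We first check the invariant, which holds initially. A split interval has more than $L/2$ rows, so both parts have more than $L/6$. Each part has at most two thirds of the rows. As $(2/3)^2<1/2$, all lengths lie between $L/6$ and $L/2$ after the two passes. Lemmas 4 and 6 preserve all winners. Hence the invariant holds for $L/2$, and by Lemma 1 the final scan solves the problem.

Let $S_L$ be the total length of the lists at the start of round $L$. Each pass splits at most $2n/L$ intervals, so the two passes add at most $72mn/L$ boxes by Lemma 6. When the nodes are halved, Lemma 2(a) with $\rho=L/6$ shows that each of the $n/L$ nodes branches at most $16m$ times. Thus

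$$S_{L/2}\le S_L+88\,mn/L,\qquad S_n=1,$$

and induction gives $S_L\le88\,mn/L$.

There are therefore $O(mn/L)$ boxes throughout round $L$. By Lemmas 6 and 7, the round takes $O(mn\log^2L/\sqrt L)$ time. Since $\sum_jj^22^{-j/2}$ converges, all rounds together take $O(mn)$ time. The preprocessing takes $O(n)$ time, and the final scan covers $O(mn)$ boxes of constant size.

The algorithm never uses the value of $m$. We run it in alternate steps with a copy in which $f$ and $g$ are exchanged, and stop when either finishes. □

## 5 Aggregating Many Functions

**Lemma 8.** *For every price, $D_\lambda(f\oplus g)\subseteq D_\lambda(f)+D_\lambda(g)$.*

*Proof.* Let $F=f\oplus g$ and $r\in D_\lambda(F)$, and let $(x,y)$ be optimal for $r$. If $x>0$, then $F(r-1)\ge f(x-1)+g(y)$, so
$$\Delta f(x-1)\ge\Delta F(r-1)\ge\lambda.$$
If $x<I_1-1$, then $F(r+1)\ge f(x+1)+g(y)$, so
$$\Delta f(x)\le\Delta F(r)<\lambda.$$
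At an end of the domain, the missing inequality holds by convention. Hence $x\in D_\lambda(f)$, and symmetrically $y\in D_\lambda(g)$. □

*Proof of Theorem 2.* Lemma 8 gives $|D_\lambda(f\oplus g)|\le|D_\lambda(f)|\,|D_\lambda(g)|$, which proves the first claim. No set $D_\lambda(f_i)$ is empty, so the aggregate of any subfamily has $m\le M$. Aggregate along a balanced binary tree. By Theorem 1, each of its $\lceil\log_2k\rceil$ levels costs $O(MN)$. □

The stored allocations give an optimal allocation for any total in $O(k)$ further time.

The product defining $M$ is taken at one price at a time. Suppose each function has at most $s$ segments, and at each price at most $c$ functions have more than one local optimum. Then $M\le(2s)^c$, even if every function is non-concave.

The load management example of Andersson and Ygge has three non-concave power plants, so $c=3$. They observed that its intermediate segment counts stay fixed as the precision grows. Theorem 2 gives time linear in the precision for every instance with fixed $k$, $s$ and $c$, whatever happens to those counts.

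## 6 Order Conditions

### 6.1 Bounded Conditions

The *global candidates* of Andersson and Ygge are the allocations $(x,y)$ with

$$\Delta f(x-1)\ge\Delta g(y)\quad\text{and}\quad\Delta f(x)<\Delta g(y-1).$$

For each total, the optimal allocation with the smallest $y$ is a global candidate. Listing the global candidates is therefore an order rule.

**Lemma 9.** *There are at most $I_1m(g)+I_2m(f)$ global candidates.*

*Proof.* Consider a candidate $(x,y)\ne(0,0)$. Suppose first that $\Delta f(x-1)\ge\Delta g(y-1)$. Then $y>0$, and $x$ is a local optimum of $f$ at price $\Delta g(y-1)$. This accounts for at most $(I_2-1)m(f)$ candidates.

Otherwise $x>0$ and $\Delta g(y-1)>\Delta f(x-1)\ge\Delta g(y)$. Then $y$ is a local optimum of $g$ at a price just above $\Delta f(x-1)$, which can be chosen independently of $y$. This accounts for at most $(I_1-1)m(g)$ candidates. □

### 6.2 Unbounded Conditions

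Call a sequence *two-tiered* if its terms can be labelled low and high so that every low term is smaller than every high term, the low terms are weakly monotone, and so are the high terms. The directions of the two tiers give four *types*. The next argument is standard for alternations in permutation classes; cf. [Huczynska and Vatter, 2006].

**Lemma 10.** *If $m$ is unbounded on the functions satisfying $\mathcal C$, there is a type such that every function with two-tiered marginals of that type satisfies $\mathcal C$.*

*Proof.* Consecutive local optima $x<x'$ at price $\lambda$ satisfy $\Delta f(x)<\lambda\le\Delta f(x'-1)$. By closure under deletion, $\mathcal C$ thus contains, for every $t$, a permutation $l_1h_1\cdots l_th_t$ with all $l_i$ below all $h_j$.

Any $t$ distinct numbers contain a monotone subsequence of length at least $\sqrt t$ [Erdős and Szekeres, 1935]. Applying this twice leaves at least $t^{1/4}$ pairs on which both the $l_i$ and the $h_i$ are monotone. One type occurs for arbitrarily large $t$.

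By retaining one term from each pair we obtain any interleaving of low and high terms. So $\mathcal C$ contains every permutation of that type. Ties within a tier can be broken in the direction of that tier. □

We now hide $w$ arbitrary values in a two-tiered function with about $w^2$ points.

**Lemma 11.** *Fix a type, an integer $w\ge2$ and $U>0$. For every $A:[0,w-1]\to[-U,U]$ we can construct, in $O(w^2)$ time, a function $f_A$ on $[0,w(w-1)]$ such that*

1. *$f_A(iw)=A(i)$ for all $i$, and $f_A\le-4U$ at all other points;*
2. *its marginals are two-tiered of the given type, and their signs and relative order do not depend on $A$.*

*Proof.* For $1\le i<w$, choose $c_i$ and $d_i$ as follows.

| low terms | high terms | $c_i$ | $d_i$ |
|---|---|---|---|
| decreasing | decreasing | $i$ | $1$ |
| increasing | increasing | $w-i$ | $1$ |
| decreasing | increasing | $1$ | $i$ |
| increasing | decreasing | $1$ | $w-i$ |

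Put $\delta_i=(A(i)-A(i-1))/w$, so that $|\delta_i|\le U$. Set $f_A(0)=A(0)$. The $i$th block of $w$ marginals consists of

- $w-c_i$ low terms equal to $-6Ud_ic_i+\delta_i$, followed by
- $c_i$ high terms equal to $6Ud_i(w-c_i)+\delta_i$.

The block sums to $w\delta_i$, so $f_A(iw)=A(i)$. Low terms are at most $-5U$, and high terms are at least $5U$. Within a block the function thus first falls and then rises, and each interior value lies at least $5U$ below one of the two end values. This proves the first property.

Without the $\delta_i$, each tier moves by at least $6U$ in the prescribed direction from one block to the next. The $\delta_i$ alter such a step by at most $2U$. This proves the second property. □

### 6.3 Proof of Theorem 3

Part (a) follows from Theorem 1 and Lemma 9. For part (b), take the type given by Lemma 10. All the functions $f_A$ then satisfy $\mathcal C$.

*The reduction.* Take two arbitrary functions with at most $n$ points, where $n\ge2$, and let $w=\lceil\sqrt n\rceil$. Pad both to $w^2\le4n$ points with a value too low to be used for any original total. Let $U>0$ bound all absolute values. Cut each function into $w$ consecutive pieces of $w$ points. Interleave the pieces $B_0,\dots,B_{w-1}$ of the second function by setting

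$$g(jw+h)=B_h(j),\qquad 0\le j,h<w.$$

Let $A$ be a piece of the first function. Consider the total $rw+h$ in $f_A\oplus g$, where $0\le r\le2w-2$ and $0\le h<w$. An allocation with $x=iw$ has value $A(i)+B_h(r-i)\ge-2U$, and at least one such allocation exists. Every other allocation has value at most $-3U$. Therefore

$$(f_A\oplus g)(rw+h)=(A\oplus B_h)(r),$$

and the optimal allocations correspond.

One call thus aggregates $A$ with all the $B_h$. After $w$ calls we have aggregated all pairs of pieces, and $O(w^3)$ further steps combine the results. The total time is $O(\sqrt n\,T(4n))$. If the input consists of polynomially bounded integers, multiplying it by $w$ first makes the constructed values polynomially bounded integers too.

*Order rules.* Let $w=\lfloor\sqrt n\rfloor\ge2$ and $U=1$, and let $g$ be zero on $n$ points. Its marginals form a single tier, so $g$ satisfies $\mathcal C$. For $0\le i<w$, let $A_i$ be $1$ at $i$ and $0$ elsewhere.

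By Lemma 11, the $w$ pairs $(f_{A_i},g)$ have the same relative order of marginals, so an order rule gives them the same list. The function $f_{A_i}$ has its unique maximum at $iw$. For every $y$, the allocation $(iw,y)$ is therefore the unique optimum for its total in the $i$th pair. The common list must contain all $wn=\Omega(n^{3/2})$ of these allocations. □

## 7 Conclusions and Future Work

A bound on the number of local optima per price is enough for linear-time aggregation with an arbitrary function, and such bounds multiply under aggregation. No other order condition allows near-linear time against an arbitrary function, unless the general problem can be solved in $n^{3/2+o(1)}$ time.

Two questions remain. First, now that the general problem is subquadratic, the factor $m$ in Theorem 1 might be reduced to $m^{1-\varepsilon}$. Second, Theorem 3 does not determine the exact cost under unbounded conditions. A first case to settle is that of marginals obtained by merging two decreasing sequences.

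## References

[Aggarwal *et al.*, 1987] A. Aggarwal, M. Klawe, S. Moran, P. Shor, and R. Wilber. Geometric applications of a matrix-searching algorithm. *Algorithmica* 2, 1987.

[Alman and Vassilevska Williams, 2026] J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783.

[Andersson and Ygge, 2001] A. Andersson and F. Ygge. Efficient resource allocation with non-concave objective functions. *Computational Optimization and Applications*, 2001.

[Bender and Farach-Colton, 2000] M. Bender and M. Farach-Colton. The LCA problem revisited. In *LATIN*, 2000.

[Blum *et al.*, 1973] M. Blum, R. Floyd, V. Pratt, R. Rivest, and R. Tarjan. Time bounds for selection. *Journal of Computer and System Sciences* 7, 1973.

[Bringmann and Cassis, 2023] K. Bringmann and A. Cassis. Faster 0-1-knapsack via near-convex min-plus-convolution. arXiv:2305.01593.

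[Chan, 2021] T. M. Chan. (Near-)linear-time randomized algorithms for row minima in Monge partial matrices and related problems. In *SODA*, 2021.

[Chen, 2026] Y. Chen. Min-plus products and dynamic programming with few violations of the adjacent Monge inequalities. arXiv:2611.34733.

[Chi *et al.*, 2022] S. Chi, R. Duan, T. Xie, and T. Zhang. Faster min-plus product for monotone instances. arXiv:2204.04500.

[Eppstein, 1990] D. Eppstein. Sequence comparison with mixed convex and concave costs. *Journal of Algorithms* 11(1):85–101, 1990.

[Erdős and Szekeres, 1935] P. Erdős and G. Szekeres. A combinatorial problem in geometry. *Compositio Mathematica* 2, 1935.

[Huczynska and Vatter, 2006] S. Huczynska and V. Vatter. Grid classes and the Fibonacci dichotomy for restricted permutations. *Electronic Journal of Combinatorics* 13, 2006.

[Klawe and Kleitman, 1990] M. Klawe and D. Kleitman. An almost linear time algorithm for generalized matrix searching. *SIAM Journal on Discrete Mathematics* 3, 1990.

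[Levcopoulos and Petersson, 1993] C. Levcopoulos and O. Petersson. Adaptive heapsort. *Journal of Algorithms* 14, 1993.

[Overmars and van Leeuwen, 1981] M. Overmars and J. van Leeuwen. Maintenance of configurations in the plane. *Journal of Computer and System Sciences* 23, 1981.

[Zhou, 2026] H. Zhou. On the structure of (min,+) convolution. arXiv:2608.13310.
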